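# Regularity Theorems for Finite Horizon Optimal Economic Growth Problems: Zero, Two, or Infinitely Many Discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuous, concave, strictly increasing utility functions for which the finite horizon optimal economic growth problem always has a piecewise continuous optimal saving policy. When the per capita production function ranges over all nonnegative continuous functions of at most linear growth, there are exactly three cases. For a strictly concave utility, every optimal policy is continuous. For a linear utility, some optimal policy has at most two discontinuities. For any other utility, there is a problem with a nondecreasing Lipschitz production function in which every optimal policy is discontinuous on a set of positive measure. A second characterization is obtained for positive, locally Lipschitz production functions that are piecewise convex or concave. These results answer the two open questions and decide the three conjectures of V. T. Huong on the regularity of global solutions.

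## 1 Introduction

In the optimal growth model going back to Ramsey [15], a planner decides at each moment which fraction of the national product is saved. General existence theorems provide an optimal saving policy that is merely measurable. Such a policy may change abruptly infinitely often, and then it cannot be carried out.

Huong [9] proved that the finite horizon problem has a global solution if the utility function is continuous and concave, and the per capita production function is continuous with at most linear growth. In that paper a solution is called *regular* if its saving policy has finitely many discontinuities, all of the first type. Two questions are raised in [9, Subsection 5.2]. Can regular solutions fail to exist under the above assumptions? Is every solution regular if the production function is also concave? For AK and Cobb–Douglas data, it is conjectured there that the solution is unique, is regular, and has at most one discontinuity.

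Several special cases are well understood. For smooth, strictly concave production, the solutions were described by Cass [2] for smooth strictly concave utility and by Shell [16] for linear utility. Spence and Starrett [18] studied most rapid approach paths for objectives that are linear in the rate of accumulation. Huong, Yao and Yen [10, 11, 12] solved problems with AK production by the maximum principle. Under the assumptions of [9], however, there is no adjoint equation, and the state equation may have several solutions for one policy.

This paper classifies the continuous, concave, strictly increasing utility functions by the regularity they guarantee. Our main result, Theorem 4.1, concerns all the production functions allowed in [9]. Together with an example in Theorem 5.5, it shows that the number of discontinuities a planner may be forced to accept is exactly

- *zero*, if the utility is strictly concave;
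- *two*, if the utility is linear;
- *infinite*, for every other utility.

In the last case the discontinuities can fill a Cantor set of positive measure. This already happens for the utility $\min\{2c,c+1\}$ and a strictly increasing $C^\infty$ production function.

We then consider positive, locally Lipschitz production functions that are piecewise convex or concave. This class contains the nonzero concave functions and the smooth positive convex–concave ones of the type studied by Skiba [17]. Here a regular solution always exists if and only if the affine pieces of the utility satisfy a finiteness condition (Theorem 5.3). It follows that the first question of [9] has a positive answer and the second a negative one. The first two conjectures are true, while the bound in the third must be raised from one to two.

Our methods have several antecedents. Time reparametrization is the usual route to the DuBois-Reymond condition for irregular Lagrangians; see Dal Maso and Frankowska [4] and Bettiol and Mariconda [1]. The closest result to our strictly concave case is Ferriero's partial regularity theorem [5] for continuous, strictly convex Lagrangians with a symmetry. Without a symmetry such regularity fails, as Gratwick and Preiss [6] showed. These works do not treat the state-dependent bounds on the velocity that arise here. Our translation argument is related to the monotonicity theorems of Hartl [7] and of Cupini and Marcelli [3]. Finally, general $C^\infty$ control systems are known to have arbitrarily irregular optimal controls (Sussmann [19]). Our examples have one state variable and a prescribed utility, and they stay within the growth model.

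Section 2 describes the problem and two verification tools. Section 3 establishes properties of global solutions. General and typical problems are treated in Sections 4 and 5, and Section 6 discusses the scope of the results.

## 2 Preliminaries

We write $|E|$ for the Lebesgue measure of a set $E$ and $1_E$ for its indicator function. For a concave function $f$, the symbols $f'_\pm$ and $\partial f$ denote its one-sided derivatives and its superdifferential. A *fat Cantor set* is a bi-Lipschitz image in $\mathbb R$ of the Smith–Volterra–Cantor set. It is compact and nowhere dense, and it meets every neighborhood of each of its points in a set of positive measure.

### 2.1 The Optimal Economic Growth Problem

Let $\sigma>0$, $\lambda\ge0$, $k_0>0$ and $T>0$. After the initial time is translated to $0$, the problem $(GP)$ of [9] is to maximize
$$\int_0^T e^{-\lambda t}\,\omega\big((1-s(t))\phi(k(t))\big)\,dt$$
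over absolutely continuous $k\ge0$ and measurable $s$ such that
$$\dot k=s\phi(k)-\sigma k,\qquad s\in[0,1]\quad\text{a.e.},\qquad k(0)=k_0 .$$
Here $k$ is the capital-to-labor ratio and $s$ is the saving policy. **The following assumptions are in force throughout the paper.**

- **(U)** The utility function $\omega:\mathbb R_+\to\mathbb R$ is continuous, concave and strictly increasing. We normalize $\omega(0)=0$.
- **(P)** The per capita production function $\phi:\mathbb R_+\to\mathbb R_+$ is continuous, and $\limsup_{k\to\infty}\phi(k)/k<\infty$.

Under these assumptions $(GP)$ has a global solution [9, Theorem 3.1 and Proposition 3.1]. Put
$$g(k)=\phi(k)-\sigma k,\qquad G(k)=\phi(k)-(\sigma+\lambda)k .$$
An *arc* is a positive absolutely continuous function $k$ on a compact interval whose *consumption* $c:=g(k)-\dot k$ satisfies $0\le c\le\phi(k)$ a.e. Thus $(GP)$ asks to maximize
$$J(k)=\int_0^Te^{-\lambda t}\omega(c(t))\,dt$$
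over the arcs on $[0,T]$ starting at $k_0$, which we call *feasible*. By Gronwall's inequality, arcs of bounded duration starting at $k_0$ stay in a compact subset of $(0,\infty)$ and have a common Lipschitz constant.

The policy is recovered as $s=1-c/\phi(k)$. Where $\phi(k(t))=0$ its value has no effect, and we set $s(t)=0$. Policies that agree a.e. are identified. So a policy is continuous, is regular, or has at most $n$ discontinuities if some representative has that property. It is *essentially discontinuous* at $t$ if every representative is discontinuous at $t$.

An *affine piece* of $\omega$ is a maximal nondegenerate interval on which $\omega$ is affine. We denote it by $[\alpha,\beta]$, allowing $\beta=\infty$. Distinct pieces have distinct slopes, and there are at most countably many pieces. If $\omega(x)=b+ax$ on $[\alpha,\beta]$, then $a>0$, and
$$D(x):=b+ax-\omega(x)$$
is convex, nonnegative, and zero exactly on $[\alpha,\beta]$. Integration by parts gives
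$$J(k)=b\int_0^Te^{-\lambda t}dt+a\big(k_0-e^{-\lambda T}k(T)\big)+\int_0^Te^{-\lambda t}\big[aG(k)-D(c)\big]dt. \tag{1}$$

### 2.2 Two Verification Tools

The first tool is the standard calibration identity. Let $h\in\mathbb R$, $W\in C^1(\mathbb R_+)$ and $Q=W'$. Define the *loss*
$$L(k,c)=h+\lambda W(k)-\omega(c)-Q(k)\big(g(k)-c\big).$$
Differentiating $e^{-\lambda t}W(k(t))$ along a feasible arc, we obtain for each $\tau\in[0,T]$
$$\int_0^\tau e^{-\lambda t}\omega(c)\,dt=h\int_0^\tau e^{-\lambda t}dt+W(k_0)-e^{-\lambda\tau}W(k(\tau))-\int_0^\tau e^{-\lambda t}L(k,c)\,dt. \tag{2}$$

The second tool is a version of Mangasarian's sufficient condition [14].

**Lemma 2.1.** *Let $\phi$ be concave and let $k$ be feasible. Suppose there are an absolutely continuous function $q$ with $q(T)=0$ and bounded measurable functions $\pi,r$ such that a.e.*
$$\pi\in\partial\omega(c),\quad r\in\partial\phi(k),\quad \pi\ge q,\quad(\pi-q)(\phi(k)-c)=0,\quad \dot q=(\sigma+\lambda)q-\pi r .$$
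*Then $k$ is a global solution, and the consumption $\tilde c$ of any global solution satisfies $\pi\in\partial\omega(\tilde c)$ a.e.*

*Proof.* Let $\tilde k$ be feasible. Put $d=\tilde k-k$, $i=\phi(k)-c$ and $\tilde\imath=\phi(\tilde k)-\tilde c$. Then $\tilde\imath-i=\dot d+\sigma d$ and $(\pi-q)(\tilde\imath-i)\ge0$. Since $\pi\ge0$,
$$\omega(\tilde c)-\omega(c)\le\pi(\tilde c-c)\le\pi rd-q(\dot d+\sigma d)=-e^{\lambda t}\frac{d}{dt}\big(e^{-\lambda t}qd\big).$$
As $d(0)=q(T)=0$, we get $J(\tilde k)\le J(k)$. If equality holds, the first inequality is an equality a.e., which gives the last assertion. ∎

## 3 Properties of Global Solutions

### 3.1 The Keynes–Ramsey Rule without Derivatives

Let $k$ be a global solution with consumption $c$. Put $y(t)=\phi(k(t))$ and $\gamma(t)=g(k(t))$, so that $\gamma<y$. Define
$$H(t)=e^{-\lambda(T-t)}\omega(y(T))+\lambda\int_t^Te^{-\lambda(\tau-t)}\omega(c(\tau))\,d\tau .$$
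This continuous nonnegative function replaces the Hamiltonian. It is a finite horizon form of Weitzman's stationary equivalent of future utility [20]. We call $t$ a *contact time* if $\gamma(t)\ge0$ and $H(t)=\omega(\gamma(t))$. The contact times form a closed set.

**Lemma 3.1.** *Let $t'_n<t''_n$ in $[0,T]$ both tend to $\bar t$, and put $\varepsilon_n=t''_n-t'_n$. Let $k_n$ be an arc from $k(t'_n)$ to $k(t''_n)$ with consumption $c_n$ and duration $d_n=O(\varepsilon_n)$, where $d_n=0$ is allowed. Then*
$$\int_0^{d_n}\big[\omega(c_n)-H(\bar t)\big]dt\le\int_{t'_n}^{t''_n}\big[\omega(c)-H(\bar t)\big]dt+o(\varepsilon_n).$$

*Proof.* Put $\delta_n=d_n-\varepsilon_n$. Follow $k$ up to $t_n'$, then follow $k_n$, and then follow $k|_{[t''_n,T]}$ translated by $\delta_n$. The translation changes the value of the last part by
$$-\lambda\delta_n\int_{\bar t}^Te^{-\lambda t}\omega(c)\,dt+o(\varepsilon_n).$$
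The new arc ends at time $T+\delta_n$. If $\delta_n>0$, cut it at $T$. If $\delta_n<0$, prolong it to $T$ with $s=0$.

Between the times $T$ and $T+\delta_n$ the state is within $O(\varepsilon_n)$ of $k(T)$. So the cut loses at most, and the prolongation gains exactly, $|\delta_n|e^{-\lambda T}\omega(y(T))+o(\varepsilon_n)$. By the optimality of $k$,
$$0\ge e^{-\lambda\bar t}\Big[\int_0^{d_n}\omega(c_n)\,dt-\int_{t'_n}^{t''_n}\omega(c)\,dt-\delta_nH(\bar t)\Big]+o(\varepsilon_n).\qquad∎$$

**Proposition 3.2.** (a) *If $\bar t$ is not a contact time, then either $\gamma(\bar t)<0$ or $H(\bar t)>\omega(\gamma(\bar t))$. Moreover, $k$ is strictly monotone on a neighborhood of $\bar t$ in $[0,T]$.*

(b) *There is a set $\Theta\subset[0,T]$ of full measure such that the following holds at each $t\in\Theta$. The derivative $\dot k=\gamma-c$ exists and $0\le c\le y$. If $c=\gamma$, then $t$ is a contact time. If $c\ne\gamma$, then*
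$$|\gamma-c|\,\big(\omega(x)-H\big)\le|\gamma-x|\,\big(\omega(c)-H\big) \tag{3}$$
*for all $x\in[0,y]$ lying strictly on the same side of $\gamma$ as $c$.*

*Proof.* (a) If $\gamma(\bar t)<0$, then $\dot k\le\gamma<0$ a.e. near $\bar t$, and we are done.

Let $\gamma(\bar t)\ge0$. Then the constant function $k(\bar t)$ is an arc. Apply Lemma 3.1 to intervals containing $\bar t$, with $k_n$ obtained by inserting a rest of duration $\varepsilon_n$ at $\bar t$. This gives $\omega(\gamma(\bar t))\le H(\bar t)$. The inequality is strict because $\bar t$ is not a contact time.

Suppose $k$ is not injective on any neighborhood of $\bar t$. Then there are $t'_n<t''_n$ tending to $\bar t$ with $k(t'_n)=k(t''_n)$. On $[t_n',t_n'']$ the functions $c$ and $\gamma$ have the same mean, which tends to $\gamma(\bar t)$. Lemma 3.1 with $d_n=0$ and Jensen's inequality yield $H(\bar t)\le\omega(\gamma(\bar t))$, a contradiction. So $k$ is injective, hence strictly monotone, near $\bar t$.

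(b) For rational $\theta>0$ put $c_\theta=\gamma-\theta\dot k$ and $E_\theta=\{t:0\le c_\theta(t)\le y(t)\}$. Reparametrize $k|_{[\bar t,\bar t+\varepsilon]}$ by a new time $\tau$, with $d\tau/dt=1/\theta$ on $E_\theta$ and $d\tau/dt=1$ elsewhere. The result is an arc whose consumption is $c_\theta$ on the image of $E_\theta$ and $c$ elsewhere. By Lemma 3.1 and the continuity of $H$,
$$\int_{E_\theta\cap[\bar t,\bar t+\varepsilon]}\Big(\theta^{-1}\big[\omega(c_\theta)-H\big]-\big[\omega(c)-H\big]\Big)dt\le o(\varepsilon).$$
By Lebesgue's differentiation theorem, for a.e. $t$ we have
$$\omega(c_\theta)-H\le\theta\big(\omega(c)-H\big)$$
for all rational $\theta>0$ with $c_\theta\in[0,y]$.

The real $\theta>0$ with $c_\theta\in[0,y]$ form an interval containing $1$, and the inequality is trivial for $\theta=1$. By continuity it holds on the whole interval. If $c=\gamma$, the choices $\theta=1/2$ and $\theta=2$ give $H=\omega(c)$. Otherwise $\theta=|\gamma-x|/|\gamma-c|$ gives (3). ∎

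Taking $x=y$ in (3) and using $H\ge0$, we get
$$(c-\gamma)\big(\omega(y)-\omega(c)\big)\le(y-c)\,\omega(c)\qquad\text{at each }t\in\Theta\text{ with }\gamma<c<y. \tag{4}$$

The next lemma shows that every discontinuity of consumption involves an affine piece of $\omega$.

**Lemma 3.3.** *Suppose that $c$ has limits $c'<c''$ along two sequences in $\Theta$ tending to the same point $\bar t$. Then $(c',c'')$ meets the interior of an affine piece of $\omega$.*

*Proof.* Let $\bar\gamma,\bar y,\bar H$ be the values of $\gamma,y,H$ at $\bar t$. We have $0\le c'<c''\le\bar y$. For $z\in\{c',c''\}$, the limiting form of (3) is
$$|\bar\gamma-z|\big(\omega(x)-\bar H\big)\le|\bar\gamma-x|\big(\omega(z)-\bar H\big). \tag{5}$$

Suppose first that $\bar t$ is a contact time. Take $z=c''$ if $c''>\bar\gamma$, and $z=c'$ otherwise. Then $z\neq\bar\gamma$, and (5) holds for every $x$ strictly between $\bar\gamma$ and $z$. Since $\bar H=\omega(\bar\gamma)$, it says that $\omega$ lies on or below its chord over this segment. By concavity, $\omega$ is affine on the segment, which overlaps $[c',c'']$ in a nondegenerate interval.

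Now suppose that $\bar t$ is not a contact time. By Proposition 3.2, $c-\gamma$ is nonzero and has constant sign at the points of $\Theta$ near $\bar t$. Hence $\bar\gamma\notin(c',c'')$, and (5) holds for both values of $z$ and all $x\in(c',c'')$. If $z=\bar\gamma$, then (5) gives $\bar H\le\omega(\bar\gamma)$, contrary to Proposition 3.2(a). So $\bar\gamma\notin[c',c'']$.

By (5), the function $x\mapsto(\omega(x)-\bar H)/|\bar\gamma-x|$ attains its maximum $M$ over $[c',c'']$ at both endpoints. Thus $\omega$ is bounded above on $[c',c'']$ by the affine function $\bar H+M|\bar\gamma-x|$, with equality at both ends. So $\omega$ is affine on $[c',c'']$. ∎

### 3.2 Maximal Solutions

A global solution $k$ is called *maximal* if $\tilde k\le k$ for every global solution $\tilde k$ with $\tilde k(T)=k(T)$.

**Proposition 3.4.** *A maximal solution exists. For each maximal solution $k$ there are $0\le t_1\le t_2\le T$ such that $k$ is strictly monotone on $[0,t_1]$, constant on $[t_1,t_2]$, and strictly monotone on $[t_2,T]$.*

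*Proof.* Fix the terminal value of some global solution, and let $\mathcal S$ be the set of all global solutions with this terminal value. If feasible arcs converge uniformly, then their consumptions converge weakly in $L^1$ and the limit is feasible. By the concavity of $\omega$, the functional $J$ is upper semicontinuous along such sequences. Hence $\mathcal S$ is compact in $C[0,T]$ by the Arzelà–Ascoli theorem.

For $k,\tilde k\in\mathcal S$, the pointwise maximum and minimum are feasible, and their values add up to $J(k)+J(\tilde k)$. So both belong to $\mathcal S$. Consequently, a maximizer of $\int_0^Tk\,dt$ over $\mathcal S$ is maximal.

Let $k$ be maximal and let $0<\delta<T$. We claim that the zeros of $t\mapsto k(t+\delta)-k(t)$ form an interval. Indeed, let $t'<t''$ be zeros. On $[t',t'']$ the arcs $k$ and $k(\cdot+\delta)$ have the same endpoints, so each can be substituted for the other in the solution. A translation multiplies the values of both arcs by the same factor. Optimality therefore forces their values to be equal, and both substitutions give global solutions. By maximality, each of the two arcs lies below the other. This proves the claim.

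Let $X$ be the set of local extremum points of $k$ in $(0,T)$, strict or not, and let $t'<t''$ belong to $X$. For small $\delta$, the function $k(\cdot+\delta)-k$ has a zero in $[t'-\delta,t']$ and a zero in $[t''-\delta,t'']$. Hence it vanishes on $[t',t''-\delta]$. As this holds for all small $\delta$, the function $k$ is constant on $[t',t'']$.

Take $t_1=\inf X$ and $t_2=\sup X$, or $t_1=t_2=T$ if $X$ is empty. The assertion follows because a continuous function without interior local extrema is strictly monotone. ∎

## 4 General Optimal Economic Growth Problems

We can now state the main result.

**Theorem 4.1.** *Fix $\sigma>0$, $\lambda\ge0$, and a function $\omega$ satisfying* (U).

(a) *If $\omega$ is strictly concave, then for all $\phi$ satisfying* (P) *and all $k_0,T$, the saving policy of every global solution is continuous on $[0,T]$.*

(b) *If $\omega$ is linear, then for all $\phi$ satisfying* (P) *and all $k_0,T$, there are a global solution and times $0\le t_1\le t_2\le T$ such that $s$ is constant on each of $(0,t_1)$, $(t_1,t_2)$ and $(t_2,T)$. On the first and third intervals $s\in\{0,1\}$, and on the second $k$ is constant.*

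(c) *If $\omega$ is neither strictly concave nor linear, then there are a nondecreasing Lipschitz function $\phi$ and numbers $k_0,T$ such that the saving policy of every global solution is essentially discontinuous on a set of positive measure.*

*In particular, $(GP)$ has a regular global solution for all $\phi,k_0,T$ if and only if $\omega$ is strictly concave or linear.*

*Proof.* (a) By Lemma 3.3, the bounded function $c|_\Theta$ extends continuously to $[0,T]$. Thus $s=1-c/y$ is continuous wherever $y>0$.

Let $y(\bar t)=0$. Near $\bar t$ we have $y\le1$ and $\gamma\le-\delta$ for some $\delta>0$. If $c<y$ at such a time $t\in\Theta$, then (4) gives $\delta\,\omega'_-(1)\le\omega(y(t))$. This is impossible when $t$ is close to $\bar t$. Hence $s=0$ near $\bar t$.

(b) We may assume that $\omega(c)=c$. Take a maximal solution $k$ and the times $t_1,t_2$ of Proposition 3.4. On $(t_1,t_2)$ the policy $s=\sigma k/\phi(k)$ is constant. Let $I$ be $(0,t_1)$ or $(t_2,T)$. We claim that
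$$\dot k\ne0\quad\text{and}\quad c\in\{0,y\}\qquad\text{a.e. on }I. \tag{6}$$

If not, then for some $r\in(0,1)$ the set
$$Z=\{t\in I\cap\Theta:\ \gamma-\theta\dot k\in[0,y]\text{ whenever }|\theta-1|\le r\}$$
has positive measure. Choose $\bar t\in I$ dividing $Z$ into a left part $Z'$ and a right part $Z''$ of equal measure. Put
$$\eta(t)=|Z'\cap[0,t]|-|Z''\cap[0,t]|,\qquad \tau_\varepsilon(t)=t-\lambda^{-1}\log\big(1-\lambda\varepsilon\eta(t)\big),$$
with $\tau_\varepsilon=t+\varepsilon\eta$ if $\lambda=0$.

For small $|\varepsilon|$, the map $\tau_\varepsilon$ is an increasing bi-Lipschitz bijection of $[0,T]$. It satisfies $\dot\tau_\varepsilon=1$ a.e. outside $Z$ and $|1/\dot\tau_\varepsilon-1|\le r$ a.e. on $Z$. So $k_\varepsilon=k\circ\tau_\varepsilon^{-1}$ is feasible and $k_\varepsilon(T)=k(T)$. A change of variables gives
$$\int_0^Te^{-\lambda\tau}G(k_\varepsilon(\tau))\,d\tau=\int_0^Te^{-\lambda t}G(k(t))\big[1+\varepsilon(\dot\eta-\lambda\eta)\big]dt .$$
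By (1), $J(k_\varepsilon)$ is affine in $\varepsilon$. It has a maximum at $\varepsilon=0$, so it is constant. Every $k_\varepsilon$ is therefore a global solution, and maximality gives
$$k(\bar t)=k_\varepsilon(\tau_\varepsilon(\bar t))\le k(\tau_\varepsilon(\bar t)).$$
Since $\eta(\bar t)>0$, the points $\tau_\varepsilon(\bar t)$ fill a neighborhood of $\bar t$. This contradicts the strict monotonicity of $k$ on $I$, and (6) is proved.

If $k$ increases on $I$, then (6) gives $s=1$ a.e. on $I$. If $k$ decreases, then $\gamma<c$ a.e., and (4) excludes the case $c=0<y$. Hence $s=0$ a.e. on $I$.

(c) Either $\omega$ has an affine piece with $\alpha>0$, or its only affine piece is $[0,\beta]$ with $\beta<\infty$. These cases are settled by the next two propositions. ∎

**Proposition 4.2.** *Suppose $\omega$ has an affine piece $[\alpha,\beta]$ with $\alpha>0$. Then there are a strictly increasing Lipschitz function $\phi\in C^\infty(\mathbb R_+)$ with $\phi(0)=0$ and numbers $k_0,T$ such that $(GP)$ has a unique global solution. Its policy is bounded away from zero on a fat Cantor set and vanishes elsewhere.*

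*Proof.* Let $\omega(x)=b+ax$ on $[\alpha,\beta]$.

*Step 1: Construction.* Choose $\underline k>0$ with $2\sigma\underline k<\beta-\alpha$. Take $\varepsilon>0$ so small that
$$\varepsilon<\min\{\alpha,\beta-\alpha\},\quad 3\varepsilon^2<\underline k,\quad 3\lambda\varepsilon<1,\quad \omega(\alpha+\varepsilon)-\omega(\alpha-\varepsilon)<\tfrac12a\sigma\underline k .$$
Put
$$k_1=\underline k+\varepsilon^2,\qquad k_2=\underline k+2\varepsilon^2,\qquad k_0=\underline k+3\varepsilon^2,\qquad h=\omega(\alpha-\varepsilon).$$
Choose a smooth function $\phi_0$ with $\phi_0'>0$ that takes the values $0,\ \alpha-\varepsilon,\ \alpha,\ \alpha+\varepsilon$ at $0,\ \underline k,\ k_1,\ k_2$. On $[\underline k,k_2]$ solve the linear equation
$$\sigma kW_0'+\lambda W_0=\omega(\phi_0)-h,\qquad W_0(\underline k)=0,$$
and put $Q_0=W_0'$ and $p=1+\lambda/\sigma$. Then $Q_0$ is Lipschitz, $Q_0(\underline k)=0$, and
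$$\sigma(k^pQ_0)'=k^{p-1}(\omega\circ\phi_0)'>0\quad\text{a.e.}$$
Hence $Q_0>0$ on $(\underline k,k_2]$. As $W_0\ge0$, the choice of $\varepsilon$ gives $Q_0<a/2$. On $(k_1,k_2)$ the function $Q_0$ is smooth and $(k^pQ_0)'>0$.

Take a fat Cantor set $K\subset(k_2,k_0)$. Let $\psi\ge0$ be a smooth function that vanishes exactly on $K$ and is constant for large $k$. For small $\delta>0$, the function $Q_1=a-\delta\psi$ satisfies $Q_1>a/2$ and $(k^pQ_1)'>0$ on $[\underline k,\infty)$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ near $[0,k_1]$ and to $1$ near $[k_2,\infty)$. Define
$$Q=0\ \text{ on }[0,\underline k],\qquad Q=(1-\chi)Q_0+\chi Q_1\ \text{ on }[\underline k,\infty),\qquad W(k)=\int_{\underline k}^kQ .$$
Then $Q$ is continuous, $0\le Q\le a$, and $Q=a$ exactly on $K$. Since $Q_1>Q_0$ on $[k_1,k_2]$, we also have $(k^pQ)'>0$ for $k>k_1$. Set
$$\phi=\phi_0\ \text{ on }[0,k_1],\qquad a\phi=h-b+\lambda W+\sigma kQ\ \text{ on }[k_1,\infty).$$
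The second formula gives $\phi_0$ on a right neighborhood of $k_1$, so $\phi$ is smooth. It is affine for large $k$. It is strictly increasing because $a\phi'=\sigma k^{1-p}(k^pQ)'$ for $k>k_1$.

On $[k_1,k_0]$ we have
$$ag\le h-b+\lambda W\le a(\alpha-\varepsilon)+3\lambda a\varepsilon^2<a\alpha.$$
Since $\sigma k_0<\beta-\alpha$, it follows that
$$g<\alpha\le\phi<\beta\qquad\text{on }[k_1,k_0]. \tag{7}$$

*Step 2: Verification.* For $0\le c\le\phi(k)$, the loss is
$$L(k,c)=\begin{cases}h-\omega(c)>0,&k<\underline k,\\ \omega(\phi)-\omega(c)-Q(\phi-c)\ge(a-Q)(\phi-c),&\underline k\le k\le k_1,\\ D(c)+(a-Q)(\phi-c),&k\ge k_1.\end{cases}$$
So $L\ge0$. By (7), for $k\in K$ the loss vanishes exactly when $\alpha\le c\le\phi(k)$. For $k\notin K$ it can vanish only when $c=\phi(k)$, and it does so if $k\in[\underline k,k_0]$.

Let $v(k)=\alpha-g(k)$ on $K$ and $v(k)=\sigma k$ elsewhere. On $[\underline k,k_0]$ this function lies between two positive constants. Put
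$$T=\int_{\underline k}^{k_0}\frac{dk}{v(k)}.$$
The arc with $\dot k=-v(k)$ has zero loss and ends at $\underline k$, where $W$ is smallest. By (2) it is a global solution, and every global solution has zero loss a.e.

Hence every global solution satisfies $k\ge\underline k$ and $\dot k\le-v(k)$ a.e. Then
$$T\ge\int_{k(T)}^{k_0}\frac{dk}{v(k)}=\int_0^T\frac{-\dot k}{v(k)}\,dt\ge T .$$
So $\dot k=-v(k)$ a.e., which determines $k$. The map $k$ is bi-Lipschitz. The policy equals $1-\alpha/\phi(k)\ge1-\alpha/\phi(k_2)>0$ on the fat Cantor set $k^{-1}(K)$, and it is zero elsewhere. ∎

In the remaining case we place the oscillations in the accumulation phase.

**Proposition 4.3.** *Suppose the only affine piece of $\omega$ is $[0,\beta]$, with $\beta<\infty$. Then there are a positive, nondecreasing, bounded Lipschitz function $\phi$ and a number $k_0$ with the following property. For all sufficiently large $T$, the policy of every global solution is essentially discontinuous on a fat Cantor set.*

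*Proof.* Let $\omega(x)=ax$ on $[0,\beta]$. The function $\omega$ is strictly concave on $[\beta,\infty)$. Choose a point $c_*>\beta$ where it is differentiable, and put $q_*=\omega'(c_*)\in(0,a)$. For $q\ge q_*$ let
$$\omega^*(q)=\max_{x\ge0}\,(\omega(x)-qx).$$
This function is Lipschitz and vanishes for $q\ge a$. The set of maximizers is $\{0\}$ for $q>a$ and $[0,\beta]$ for $q=a$. For $q<a$ it is a single point $C(q)\in[\beta,c_*]$.

With $C(a):=\beta$, the function $C$ is continuous and nonincreasing on $[q_*,a]$, and $C(q)=c_*$ exactly for $q=q_*$. Also $(\omega^*)'=-C$ on $(q_*,a)$.

*Step 1: Construction.* For $0\le\tau\le\tau_1:=\log(a/q_*)$ put
$$q(\tau)=q_*e^\tau,\qquad f(\tau)=c_*-C(q(\tau)),\qquad x(\tau)=\int_0^\tau e^{-(\lambda+1)(\tau-u)}f(u)\,du .$$
Since $f$ is nondecreasing and positive for $\tau>0$, we have $x'=f-(\lambda+1)x>0$ for $\tau>0$. In particular,
$$g_1:=c_*-(\lambda+1)x(\tau_1)>\beta.$$
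Choose $k_1>0$ with $g_1-\lambda k_1>\beta$. Put $k_*=k_1+x(\tau_1)$ and $k_0=k_1/2$.

Let $K\subset(k_0,k_1)$ be a scaled copy of the Smith–Volterra–Cantor set. Choose a smooth function $\psi$, supported in $(k_0,k_1)$, that takes both signs in every neighborhood of each point of $K$. For instance, put bumps of sign $(-1)^n$ and of rapidly decreasing heights in the gaps of generation $n$. For small $\delta>0$ define a continuous function $Q\ge q_*$ by
$$Q=a+\delta\psi\ \text{ on }[0,k_1],\qquad Q(k_*-x(\tau))=q(\tau),\qquad Q=q_*\ \text{ on }[k_*,\infty).$$
Put $W(k)=\int_{k_*}^kQ$ and $h=\omega(c_*)$. Define
$$g(k)=c_*-(\lambda+1)(k_*-k)\ \text{ on }[k_1,k_*],\qquad g(k)=c_*-\sigma(k-k_*)\ \text{ on }[k_*,\infty).$$

At $k=k_*-x(\tau)$ we have $g(k)-C(q(\tau))=x'(\tau)$. It follows that
$$h+\lambda W=\omega^*(Q)+Qg \tag{8}$$
on $[k_1,k_*]$, because both sides agree at $\tau=0$ and have derivative $-\lambda qx'$ with respect to $\tau$.

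On $[0,k_1]$ we *define* $g$ by (8). There it differs from $g_1+\lambda(k-k_1)$ by a function whose supremum norm and Lipschitz constant are $O(\delta)$. Fix $\delta$ so small that $\phi:=g+\sigma k$ is increasing on $[0,k_1]$ and
$$\min_{[0,k_1]}g>C\big(a-\delta\max|\psi|\big). \tag{9}$$
Then $\phi$ is positive, nondecreasing, Lipschitz, and constant on $[k_*,\infty)$.

*Step 2: The loss.* We have
$$L(k,c)=\omega^*(Q(k))+Q(k)c-\omega(c)+(\sigma+\lambda)q_*\max\{k-k_*,0\}.$$
Thus $L$ is continuous and nonnegative. It vanishes exactly when $k\le k_*$ and $c$ maximizes $\omega(x)-Q(k)x$. By (9) and the positivity of $x'$,
$$L(k,c)=0\ \text{ and }\ (k,c)\ne(k_*,c_*)\quad\Longrightarrow\quad g(k)-c>0. \tag{10}$$

There is an arc with zero loss that starts at $k_0$, reaches $k_*$ at a finite time $T_1$, and then rests there. Indeed, on $[k_0,k_1]$ use the smallest maximizer as consumption; by (9) the speed is bounded away from zero. Then follow $k_*-x(T_1-t)$.

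All feasible arcs stay in $[0,M]$, where $M=\phi(k_*)/\sigma$. They have a Lipschitz constant $\Lambda$ independent of $T$. Let $T\ge2T_1$ and let $k$ be any global solution. Comparing it with the arc just described by means of (2), we obtain
$$\int_0^TL(k,c)\,dt\le e^{\lambda T}\int_0^Te^{-\lambda t}L(k,c)\,dt\le-W(k(T))\le-W(0). \tag{11}$$

*Step 3: For large $T$, the solution equals $k_*$ at some time in $[T/2,T]$.* Put $\rho_0=\min\{1,\sigma+\lambda\}$ and fix $0<\xi<q_*\tanh(\rho_0/2)$. Choose $\eta\in(0,1)$ so small that
$$(1+\Lambda)\eta<k_*-k_1,\qquad 2\eta<c_*,\qquad c_*+2\eta<\phi(k_*-\eta),$$
and all chords of $\omega$ over $[c_*-2\eta,c_*+2\eta]$ have slopes within $\xi$ of $q_*$. Let
$$X=\{(k,c):0\le k\le M,\ 0\le c\le\phi(k)\},\qquad U=\{(k,c):|k-k_*|<\eta,\ |c-c_*|<\eta\}.$$

By (10) and compactness, there is $\kappa>0$ such that $g(k)-c\ge2\kappa$ at all zeros of $L$ in $X\setminus U$. Again by compactness, for each $\varepsilon>0$ there is $N>0$ such that
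$$NL(k,c)+g(k)-c\ge\kappa\,1_{X\setminus U}(k,c)-\kappa\varepsilon\qquad\text{on }X.$$
Integrate this along the solution and use (11). The time spent outside $U$ is at most $\varepsilon T+(M-NW(0))/\kappa$. So it is $o(T)$, uniformly over all global solutions.

For large $T$ there is therefore a closed interval $I\subset[T/2,T]$ of length $3$ in which the time spent outside $U$ is less than $\eta$. On $I$ we have $|k-k_*|\le(1+\Lambda)\eta$, so $k>k_1$. The first and last thirds of $I$ contain sets $E_1$ and $E_2$ of positive measure on which $(k,c)\in U$.

Suppose $k\ne k_*$ throughout $I$. Then $g$ is affine near $k(I)$ with slope $\lambda+\rho$, where $\rho=1$ if $k<k_*$ and $\rho=-(\sigma+\lambda)$ if $k>k_*$. For small $\varepsilon>0$, add to $c$ the function
$$\varepsilon\,\operatorname{sgn}(\rho)\,e^{(\lambda+\rho)t}\Big(\frac{1_{E_2}}{|E_2|}-\frac{1_{E_1}}{|E_1|}\Big).$$
The state changes by
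$$\varepsilon\,\operatorname{sgn}(\rho)\,e^{(\lambda+\rho)t}\Big(\frac{|E_1\cap[0,t]|}{|E_1|}-\frac{|E_2\cap[0,t]|}{|E_2|}\Big),$$
which vanishes outside $I$. Output does not decrease: either the state is raised, or it stays where $\phi$ is constant. On $E_1\cup E_2$ the bounds on consumption have slack. So the new arc is feasible.

Let $m_j$ be the mean of $e^{\rho t}$ over $E_j$. The difference $m_2-m_1$ has the sign of $\rho$, and the larger mean is at least $e^{|\rho|}$ times the smaller. Hence $J$ increases by at least
$$\varepsilon\big[q_*|m_2-m_1|-\xi(m_1+m_2)\big]\ge\varepsilon(m_1+m_2)\big[q_*\tanh(\rho_0/2)-\xi\big]>0.$$
This contradiction shows that $k(t_*)=k_*$ for some $t_*\in I$.

*Step 4: Conclusion.* The restriction of $k$ to $[0,t_*]$ is optimal among arcs with the same endpoints. Since $t_*\ge T_1$, one of these arcs has zero loss. By (2), $L(k,c)=0$ a.e. on $[0,t_*]$.

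By (9), $k$ maps an initial time interval onto $[k_0,k_1]$ in a bi-Lipschitz way. Almost everywhere on that interval, $c=0$ where $\psi(k)>0$ and $c\ge\beta$ where $\psi(k)<0$. In the first case $s=1$, and in the second $s\le1-\beta/\phi(k_*)$. So $s$ is essentially discontinuous at each time of this interval at which $k\in K$. ∎

## 5 Typical Optimal Economic Growth Problems

The production functions used in applications change convexity only finitely often. For them, many more utility functions guarantee regularity.

### 5.1 Piecewise Convex or Concave Production Functions

**Definition 5.1.** A function $\phi$ satisfying (P) is *tame* if it is positive and locally Lipschitz on $(0,\infty)$, and every compact interval in $(0,\infty)$ can be divided into finitely many intervals on each of which $\phi$ is convex or concave.

Nonzero concave production functions are tame. So are those that are positive and real-analytic on $(0,\infty)$. The relevant condition on the utility is the following.

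- **(F)** For each $R>0$, only finitely many affine pieces of $\omega$ meet $[0,R]$ and have slope at most $R$.

We first show that consumption passes through an affine piece at most once while $G$ is monotone.

**Lemma 5.2.** *Let $k$ be a global solution and let $[\alpha,\beta]$ be an affine piece. Let $N\subset(0,\infty)$ be an open interval on which $\phi$ is locally Lipschitz and $\phi>\alpha$. Assume either that $G$ is strictly monotone on $N$, or that $G$ is nondecreasing on $N$ and $k$ is maximal. Then every time interval $I$ with $k(I)\subset N$ is the union of two intervals, possibly empty, such that*
$$c\le\alpha\ \text{ a.e. on one of them},\qquad c\ge\min\{\beta,\phi(k)\}\ \text{ a.e. on the other}. \tag{12}$$

*Proof.* Consider the subsets $\{c>\alpha\}$ and $\{c<\min\{\beta,\phi(k)\}\}$ of $I$. If $G$ is nondecreasing, put $\vartheta=1$ and call them $S_1,S_2$ in this order. If $G$ is strictly decreasing, put $\vartheta=-1$ and use the opposite order.

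Suppose that for every $\tau$ one of the sets $S_1\cap[0,\tau]$ and $S_2\cap[\tau,T]$ is null. Then (12) follows by cutting $I$ at the essential infimum of $S_1$; no cut is needed if $S_1$ is null.

Otherwise there are $t'<\tau<t''$ in $I$, a number $\delta>0$, and sets
$$E_1\subset S_1\cap[t',\tau],\qquad E_2\subset S_2\cap(\tau,t'']$$
of positive measure on which the defining inequalities hold with margin $\delta$. For $0<\varepsilon<\delta$ put $u=\varepsilon1_{E_1}-\delta1_{E_2}$. Then $0\le c-\vartheta u\le\phi(k)$. Moreover $D(c-\vartheta u)\le D(c)$, because $D$ is nonincreasing on $[0,\beta]$ and nondecreasing on $[\alpha,\infty)$.

Solve
$$\dot{\tilde k}=g(\tilde k)-\tilde c,\qquad\tilde c=\min\{c-\vartheta u,\phi(\tilde k)\},\qquad\tilde k(t')=k(t').$$
The right side is Lipschitz in $\tilde k$ on a fixed compact neighborhood of $k([t',t''])$ in $N$. While $\tilde k$ stays there, $d=\vartheta(\tilde k-k)$ satisfies $\dot d=m(t)d+u$, with $m$ bounded independently of $\varepsilon$.

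By variation of constants, $d\ge0$ on $[t',\tau]$, $d(\tau)>0$, and $d\le B\varepsilon$ for a constant $B$. If $d$ stayed positive on $[\tau,t'']$, we would have $d(t'')\le B\varepsilon-\delta|E_2|/B$, after enlarging $B$. So, for small $\varepsilon$, the function $d$ returns to zero at a first time in $(\tau,t'']$, and $\tilde k$ stays in the neighborhood until then.

Replace $k$ by $\tilde k$ between $t'$ and that time. The new arc is feasible and has the same endpoints. Truncation at $\phi(\tilde k)>\alpha$ does not increase $D$, so $D(\tilde c)\le D(c)$. Also $G(\tilde k)\ge G(k)$. By (1), $J(\tilde k)\ge J(k)$.

If $G$ is strictly monotone, this inequality is strict, which contradicts optimality. In the remaining case $\tilde k(\tau)>k(\tau)$, which contradicts maximality. ∎

**Theorem 5.3.** *Fix $\sigma>0$, $\lambda\ge0$, $A>\sigma+\lambda$, and a function $\omega$ satisfying* (U). *The following are equivalent.*

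1. *Condition* (F) *holds.*
2. *For every tame $\phi$ and all $k_0,T$, the problem $(GP)$ has a regular global solution.*
3. *For $\phi(k)=Ak$ and all $k_0,T$, the problem $(GP)$ has a regular global solution.*

*Moreover, suppose that $\omega$ has $m<\infty$ affine pieces, that $\phi$ is tame, and that $(0,\infty)$ is divided into $\ell$ intervals of convexity or concavity of $\phi$. Then, for all $k_0$ and $T$, some regular global solution has at most $16\ell m$ discontinuities.*

*Proof.* $1\Rightarrow2$. Let $k$ be a maximal solution. Call an affine piece *active* if its interior meets the open interval $(\operatorname{ess\,inf}c,\operatorname{ess\,sup}c)$.

We first show that there are finitely many active pieces. This is immediate from (F) if $\omega'_+(0)<\infty$. If $\omega'_+(0)=\infty$, it suffices to prove that $\operatorname{ess\,inf}c>0$. Suppose instead that $c(t_n)\to0$, where $t_n\in\Theta$ and $t_n\to\bar t$. In the notation of Lemma 3.3, the positivity of $\phi$ gives $\bar y>0$ and $\bar H>0$.

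If $\bar\gamma\ne0$, then (5) holds with $z=0$ for all small $x>0$. It yields $|\bar\gamma|\,\omega(x)\le\bar Hx$, contrary to $\omega'_+(0)=\infty$.

If $\bar\gamma=0$, then $\bar t$ is not a contact time, so $k$ is strictly monotone near $\bar t$. It cannot be increasing: otherwise $0\le\dot k\le g(k)\le B|k-k(\bar t)|$ for some constant $B$, and Gronwall's inequality makes $k$ constant near $\bar t$. Hence $c(t_n)>\gamma(t_n)$ for large $n$. Then (3) with $x=\bar y/2$ gives $0\le-x\bar H$ in the limit, again a contradiction.

Let $m$ now denote the number of active pieces. We may assume that $k$ is not constant. Divide its range into $\ell$ intervals of convexity or concavity of $\phi$, and fix an active piece $[\alpha,\beta]$. In each of the $\ell$ intervals, one cut separates a part where $G$ is strictly decreasing from a part where it is nondecreasing. Two more cuts separate $\{\phi>\alpha\}$ from $\{\phi\le\alpha\}$. This gives at most $4\ell$ open cells.

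In a cell with $\phi\le\alpha$ we have $c\le\alpha$. In the other cells Lemma 5.2 applies. By Proposition 3.4, $k$ consists of two strictly monotone arcs and one rest. So at most $16\ell$ points divide $[0,T]$ into intervals on each of which either $c$ is constant or one of the two inequalities in (12) holds a.e.

Take all these points, for all active pieces, and let $\Delta$ be one of the resulting open intervals. Remove a null set from $\Theta$ so that the relations just obtained, and the essential bounds on $c$, hold at all its points.

Suppose $c$ has limits $c'<c''$ along two sequences in $\Delta\cap\Theta$ tending to a point $\bar t$. By Lemma 3.3, some active piece satisfies $c''>\alpha$ and $c'<\min\{\beta,\bar y\}$. This excludes both inequalities in (12) on $\Delta$, a contradiction. Hence $c$, and with it $s$, agrees a.e. on $\Delta$ with a function continuous on the closure of $\Delta$. This proves regularity and the bound $16\ell m$.

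$2\Rightarrow3$ is clear.

$3\Rightarrow1$. We first describe a *terminal arc*. Put $\rho=A-\sigma-\lambda$. Given $t_1$, $k_1>0$ and $0<q_1\le\omega'_-(Ak_1)$, define for $t\ge t_1$
$$k=k_1e^{-\sigma(t-t_1)},\quad c=Ak,\quad\pi=\omega'_-(c),\quad r=A,\quad\dot q=(\sigma+\lambda)q-A\pi,\quad q(t_1)=q_1. \tag{13}$$
Since $\pi\ge q_1$, we have $q\le q_1$ and $\dot q\le-\rho q_1$. So $q$ vanishes at a finite time $T$, and the conditions of Lemma 2.1 hold on $[t_1,T]$.

Now let (F) fail for some $R$. Put $c_1=R+1$, $k_1=c_1/A$ and $q_1=\omega'_-(c_1)$. Infinitely many affine pieces have slopes in $(q_1,R]$. Choose $t_1$ with $q_1e^{\rho t_1}>R$.

On $[0,t_1]$ put $\pi=q=q_1e^{\rho(t_1-t)}$ and $r=A$. Let $c(t)$ be the smallest maximizer of $\omega(x)-q(t)x$ over $x\ge0$. This function is nondecreasing and at most $c_1$. Therefore
$$k(t):=e^{-(A-\sigma)(t_1-t)}k_1+\int_t^{t_1}e^{-(A-\sigma)(\tau-t)}c(\tau)\,d\tau\ \ge\ \frac{c(t)}A .$$
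So $k$ is an arc with consumption $c$. Put $k_0=k(0)$ and append the terminal arc (13).

By Lemma 2.1, the result is a global solution. The maximizer defining $c(t)$ is unique for all but countably many $t$. Hence every global solution has the same consumption a.e. on $[0,t_1]$, and so the same state there. The monotone function $c$ jumps whenever $q(t)$ passes through the slope of an affine piece, and this happens infinitely often. Thus no global solution is regular. ∎

### 5.2 Concave Production Functions

The second question of [9] concerns *all* global solutions. The next theorem gives the exact answer under (U).

**Theorem 5.4.** *Fix $\sigma>0$, $\lambda\ge0$, and a function $\omega$ satisfying* (U).

(a) *If $\phi$ is concave and $G$ is not constant on any nondegenerate interval, then $(GP)$ has a unique global solution. This solution is regular if* (F) *holds.*

(b) *All global solutions are regular, for all concave $\phi$ and all $k_0,T$, if and only if $\omega$ is strictly concave.*

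*Proof.* (a) The case $\phi\equiv0$ is trivial. Otherwise $\phi$ is tame, so by Theorem 5.3 it suffices to prove uniqueness.

Let $k^1,k^2$ be global solutions, with consumptions $c^j$ and investments $i^j=\dot k^j+\sigma k^j\ge0$. Their mean $k$ has consumption
$$c=\phi(k)-\tfrac12(i^1+i^2)\in\big[\tfrac12(c^1+c^2),\ \phi(k)\big].$$
So $k$ is feasible, and by (U) it is optimal. The cases of equality show that $c=\frac12(c^1+c^2)$ a.e. They also show that $\omega$ is affine between $c^1(t)$ and $c^2(t)$ for a.e. $t$, and that $\phi$ is affine between $k^1(t)$ and $k^2(t)$ for all $t$.

Suppose $d=k^1-k^2$ is not identically zero. Almost everywhere on the set where $c^1=c^2$, or $i^1=i^2$, or $d=0$, we have $|\dot d|\le B|d|$ for a constant $B$. By Gronwall's inequality, all three equalities fail on a set of positive measure. Hence there are an affine piece $[\alpha,\beta]$ and a set $E$ of positive measure on which
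$$d\ne0\quad\text{and}\quad\alpha<c<\min\{\beta,\phi(k)\}.$$
Let $\bar t\in E$ be a density point of $E$. Near $k(\bar t)$ the function $\phi$ is affine and exceeds $\alpha$, and $G$ is strictly monotone. By Lemma 5.2, $E$ is null near $\bar t$, a contradiction.

(b) Sufficiency is Theorem 4.1(a). For necessity, let $[\alpha,\beta]$ be an affine piece with slope $a$. Choose $c_1\in(\alpha,\beta)$. Then choose $k_1>0$ so small that $c_1-\sigma k_1>\alpha$ and $A:=c_1/k_1>\sigma+\lambda$. Put
$$\phi(k)=\min\{Ak,\ c_1+(\sigma+\lambda)(k-k_1)\},$$
and take $k_0>k_1$ with $\phi(k_0)<\beta$. Then $\alpha<g<\phi<\beta$ on $[k_1,k_0]$.

Choose $t_1$ and a fat Cantor set $E\subset[0,t_1]$ with $|E|=\sigma^{-1}\log(k_0/k_1)$. On $[0,t_1]$ let
$$\dot k=-\sigma k1_E,\qquad\pi=q=a,\qquad r=\sigma+\lambda.$$
Then $k(t_1)=k_1$ and $c\in\{g(k),\phi(k)\}\subset(\alpha,\beta)$. Append the terminal arc (13) with $q_1=a$. By Lemma 2.1, we obtain a global solution. Its policy is $0$ on $E$ and $\sigma k/\phi(k)$ on $[0,t_1]\setminus E$, so it is not regular. ∎

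### 5.3 The AK and Cobb–Douglas Problems

**Theorem 5.5.** *Let $\phi(k)=Ak^\mu$ and $\omega(c)=c^\nu$, where $A>0$ and $\mu,\nu\in(0,1]$, and let $k_0>0$. Then $(GP)$ has a unique global solution, and this solution is regular. Its policy*

1. *is continuous if $\nu<1$;*
2. *has at most one discontinuity if $\mu=\nu=1$;*
3. *has at most two discontinuities if $\mu<1=\nu$, and exactly two for suitable $k_0$ and $T$.*

*Proof.* Uniqueness follows from Theorem 5.4(a) unless $\mu=1$ and $A=\sigma+\lambda$. Consider this exceptional case. If $\nu<1$, the midpoint argument in that proof gives $c^1=c^2$ a.e., hence $k^1=k^2$. If $\nu=1$, then (1) reads $J(k)=k_0-e^{-\lambda T}k(T)$, which is maximized only by $s=0$.

Theorem 4.1 now gives regularity, assertion 1, and the upper bound in assertion 3.

Let $\mu=\nu=1$. If $A\le\sigma+\lambda$, then $G$ is nonincreasing. Since $s=0$ minimizes $k$ pointwise, it is optimal by (1). If $A>\sigma+\lambda$, apply Lemma 5.2 with $N=(0,\infty)$ and the piece $[0,\infty)$. This proves assertion 2.

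Finally let $\mu<1=\nu$. Define $k_*$ by $\phi'(k_*)=\sigma+\lambda$, and take $k_0>k_*$. Use $s=0$ until $k$ reaches $k_*$, at a time $t_1$. Rest there until any time $t_2>t_1$, with $s=\mu\sigma/(\sigma+\lambda)\in(0,1)$. Then use $s=0$ again.

Put $\pi=1$ and $r=\phi'(k)$. Let $q$ solve
$$\dot q=(\sigma+\lambda)(q-1)+\big(\sigma+\lambda-\phi'(k)\big),\qquad q(t_1)=1 .$$
The last term is positive before $t_1$, zero on $[t_1,t_2]$, and negative after $t_2$. Hence $q\le1$, $q=1$ on $[t_1,t_2]$, and $q(t)\to-\infty$ as $t\to\infty$. Choose $T>t_2$ with $q(T)=0$. By Lemma 2.1, this policy is optimal, and it has two discontinuities. ∎

Thus conjectures (a) and (b) of [9] hold for the problem $(GP)$, in which $k_0>0$. Conjecture (c) holds for all $k_0$ and $T$ exactly when $\nu<1$ or $\mu=1$. The three-phase policy in the last proof is the classical one of [16]; see also [8]. For $\mu=1$, explicit solutions are given in [10, 11, 12].

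## 6 Further Discussions

The assumptions of [9] do not require $\omega$ to be increasing. Our positive results use strict monotonicity, and we make no claim about utilities with a satiation point. Our counterexamples satisfy all the assumptions of [9], so the answers to its two questions are not affected by this restriction.

For a utility satisfying (F) and having an affine piece away from zero, Proposition 4.2 and Theorem 5.3 separate smooth production functions from analytic ones. A positive real-analytic $\phi$ always admits a regular solution. A strictly increasing $C^\infty$ function $\phi$ can force a policy none of whose representatives is Riemann integrable. This is stronger than the classical chattering phenomenon [13], in which the switching times form a countable set.

Two questions remain open here.

**Open question 1.** The production function in Proposition 4.3 is only Lipschitz. For which utilities whose only affine piece is a bounded interval $[0,\beta]$ can regularity fail with a $C^\infty$ production function?

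**Open question 2.** What is the best bound that can replace $16\ell m$ in Theorem 5.3?
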